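# Optimal Signal Detection in Heteroscedastic Regression with an Unknown Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ samples from $y=\langle w,x\rangle+\epsilon\langle f,x\rangle$, with $x\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,1)$, and wish to decide whether $w=0$ *without knowing the noise model $f$*. Baby, Das, Nagaraj and Netrapalli showed that estimating $w$ costs an error of $\tilde\Theta(n^{-1/2}+d/n)$, in units of $\|f\|$. Detection behaves very differently. The smallest detectable signal orthogonal to $f$ has order $\log(\min(n,d))/n$, and the logarithm is the price of not knowing $f$. The smallest detectable signal along $f$ drops from order $n^{-1/4}$ to order $n^{-1/2}$ as $n/d$ crosses an explicit constant $\alpha_*\approx1.46$. However large the dimension, it never exceeds order $n^{-1/8}$. We prove upper and lower bounds that match up to constants, for every $d\ge2$ with $n/d$ bounded away from $\alpha_*$. As a corollary, $\alpha_*$ is the exact weak recovery threshold of phase retrieval with multiplicative noise.

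## 1 Introduction

When training data vary in quality, a learner gains by discovering which examples are reliable. This gain is usually measured by the accuracy of the fitted model. A more basic task is to decide whether the covariates predict the response at all, or whether a deployed model leaves any signal in its residuals. One expects reliable examples to help here too, but it is unclear how well they must be identified first.

We study this question for linear regression with rank one noise variance. The data are $n$ independent copies of $(x,y)$, where
$$y=\langle w,x\rangle+\epsilon\langle f,x\rangle,\qquad x\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,1),\tag{1}$$
$\epsilon$ is independent of $x$, and both $w$ and $f\ne0$ are unknown. We test $w=0$. Subtracting $\langle w_0,x\rangle$ from $y$ reduces any hypothesis $w=w_0$ to this one.

Baby et al. [1] proved that, for $n\ge d\,\mathrm{polylog}(d)$, the minimax error of estimating $w$ is $\tilde\Theta(\|f\|(n^{-1/2}+d/n))$. The term $d/n$ comes from the directions orthogonal to $f$. The obstacle in their lower bound is that any displacement of $w$ in these directions has infinite KL divergence. This suggests asking how small a displacement can actually be noticed.

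### 1.1 Contributions

Write $w=af+v$ with $v\perp f$, and let $\delta=\|v\|/\|f\|$.

**Theorem 1 (Main result, informal).** *There is an explicit constant $\alpha_*\approx1.46$ such that the smallest detectable values of $|a|$ and $\delta$ have the following orders.*

| Regime | Along $f$ | Orthogonal to $f$ |
|---|---|---|
| $f$ known, any $d\ge 2$ | $n^{-1/2}$ | $1/n$ |
| $f$ unknown, $d<n/\alpha_*$ | $n^{-1/2}$ | $(\log d)/n$ |
| $f$ unknown, $n/\alpha_*<d\le n^{3/2}$ | $d^{1/4}n^{-1/2}$ | $(\log n)/n$ |
| $f$ unknown, $d\ge n^{3/2}$ | $n^{-1/8}$ | $(\log n)/n$ |

Two existing approaches serve as benchmarks. The standard quadratic test needs $\|w\|/\|f\|\gtrsim d^{1/4}n^{-1/2}$. Thresholding the estimator of [1] gives the guarantee $\tilde O(n^{-1/2}+d/n)$. At $n=2d$ the better of these is $n^{-1/4}$, whereas our test reaches $n^{-1/2}$ along $f$ and $(\log n)/n$ orthogonally to $f$.

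**Upper bound.** Under the null, the density of $y$ has a logarithmic spike at zero. An orthogonal signal of size $\delta$ flattens the spike at scale $\delta$, whatever its direction, and we test for this flattening. For a signal along $f$, a weak estimate of $f$ reduces the problem to one dimension. When no such estimate exists, we use moment statistics.

**Lower bound.** We randomize $f$ under both hypotheses. For orthogonal signals, a small random perturbation of $f$ hides which samples have the least noise. For parallel signals, we carry a second moment argument all the way to $\alpha_*$, using an inequality for the Hermite coefficients of a product of two Gaussians.

**Phase retrieval with multiplicative noise.** This is the problem, introduced in [1], of recovering $\pm f$ when $w=0$. We show that constant correlation with $f$ is impossible below $n=\alpha_*d$ and is achieved by a spectral method above it.

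### 1.2 Related Work

The closest work is [1], which improved the estimation rates of Chaudhuri, Jain and Natarajan [2] for model (1). Our refinement of $f$ in Section 3.1 is a variant of the pseudogradient procedure of [1]. Compton and Schramm [3] recently used statistics of small residuals for estimation when the unknown variances are unrelated to the covariates. To our knowledge, the detection boundary of (1) has not been studied.

For homoscedastic regression, the rate $d^{1/4}n^{-1/2}$ and the effect of an unknown variance are treated by Ingster, Tsybakov and Verzelen [4]. The exponent $1/8$ is familiar from symmetric Gaussian mixtures with unknown scale [5], and it arises here from the same moment matching. That singular densities permit fast location rates is classical [6].

Lu and Li [7] and Mondelli and Montanari [8] analyzed spectral methods for phase retrieval. We use the spectral theorem of [8] as a black box, and our second moment computation follows their approach. In general their lower and upper thresholds need not agree. We show that the spectral threshold is sharp for multiplicative noise, and that crossing it changes the testing rate for $w$.

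### 1.3 Organization

Section 2 defines the problem and gives two tests that ignore $f$. Section 3 gives two tests that use an estimate of $f$, and Section 4 combines all four. Section 5 states the main results, Section 6 explains the ideas, and Section 7 concludes. The proofs are in the appendices.

### 1.4 Notation

Fix a target risk $\gamma\in(0,1)$ and a margin $\tau\in(0,1)$. Positive constants $c,C,C_1,\dots$ and $n_0$ depend only on $\gamma$ and $\tau$, and unnumbered ones may change between lines. **Throughout, $n\ge n_0$ and $d\ge2$.**

We write $\phi_s$ for the $\mathcal N(0,s^2)$ density, $H_k$ for the orthonormal Hermite polynomials, and $[t^k]$ for coefficient extraction. The squared Hellinger distance is $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\mathsf{TV}\le\mathsf H$, and it is subadditive over products of probability measures and over sums of finite measures.

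## 2 Problem Formulation and Preliminaries

Let $P_{w,f}$ be the law of the $n$ samples. For $A,D\in(0,\infty]$, the minimax risk over tests $\Psi$ is
$$\mathcal R(A,D)=\inf_\Psi\Big\{\sup_{f\ne0}P_{0,f}(\Psi\text{ rejects})+\sup_{(w,f):\ |a|\ge A\text{ or }\delta\ge D}P_{w,f}(\Psi\text{ accepts})\Big\}.$$
A test is *valid* if it rejects with probability at most $\gamma/5$ under every $P_{0,f}$. It *detects* $(w,f)$ if it accepts with probability at most $\gamma/5$ under $P_{w,f}$.

For independent standard Gaussians $T$ and $\epsilon$, define
$$\frac1{\alpha_*}=\operatorname{Var}\big(\mathbb E[T^2\mid\epsilon T]\big)=\frac2\pi\int_0^\infty\frac{y^2K_1(y)^2}{K_0(y)}\,dy-1,$$
where $K_0,K_1$ are modified Bessel functions. We use only the first equality. Lemma 13 gives $1\le\alpha_*\le\pi^2/4-1$. The value $1.46$ is a numerical approximation that plays no part in the proofs.

We write $\hat\sigma^2$ for the average of $y_i^2$ over a batch of at least $cn$ samples.

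### 2.1 Testing using correlations

Since $\mathbb E[yx]=w$, the statistic
$$\mathcal U=\frac1{n(n-1)}\sum_{i\ne j}y_iy_j\langle x_i,x_j\rangle$$
is unbiased for $\|w\|^2$. The **correlation test** rejects if $\mathcal U>C_1\hat\sigma^2\sqrt d/n$.

### 2.2 Testing using kurtosis

The kurtosis of $y$ equals $9$ when $w=0$ and is smaller otherwise. The **kurtosis test** rejects if
$$\frac{n\sum_i y_i^4}{(\sum_i y_i^2)^2}<9-\frac{C_2}{\sqrt n}.$$

**Theorem 2 (Moment tests).** *Both tests are valid. The correlation test detects every pair with $Cd^{1/4}n^{-1/2}\le\|w\|/\|f\|\le1$. The kurtosis test detects every pair with $\|w\|/\|f\|\ge Cn^{-1/8}$.*

## 3 Testing with Partial Information

### 3.1 Detect an orthogonal signal when $f$ is approximately known

Let $\psi(u)=(1-u^2)e^{-u^2/2}$. This function integrates to zero, so it ignores a flat density and responds to a spike. Given a unit vector $\hat f$, a scale $\hat\sigma$ and widths $0<h\le\eta\le1$, compute on $m$ fresh samples
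$$S=\frac1m\sum_{i=1}^m\psi\Big(\frac{y_i}{h\hat\sigma}\Big)\exp\Big(-\frac{\langle\hat f,x_i\rangle^2}{2\eta^2}\Big).$$

**Theorem 3 (Spike statistic).** *Let $\|f\|=1$, and fix $\hat f$ and $\hat\sigma\in[\frac12,2]$. There are absolute constants $c_0,C_0>0$ such that:*

1. *If $w=0$ and $\operatorname{dist}(\hat f,\mathbb Rf)\le\eta$, then $\mathbb ES\ge c_0h$.*
2. *If $\delta>0$, then $\mathbb ES\le4h^2/\delta$ for every $\hat f$.*
3. *For all $w$ and $\hat f$, $\operatorname{Var}S\le C_0h\log(e\eta/h)/m$.*

Thus $\hat f$ needs to be accurate only under the null. The following procedure achieves this with half of the data, using a fresh batch for every average.

**Algorithm 1 (Noise direction).**

1. Compute $\hat\sigma$ from $\lfloor n/6\rfloor$ samples, and write $\bar y=y/\hat\sigma$.
2. Let $f_0$ be the top unit eigenvector of the average of $\cos(\bar y)(I-xx^\top)$ over $\lfloor n/6\rfloor$ samples.
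3. Let $r_j=2^{-j}/10$, and let $J\ge0$ be the first index with $r_J\le C_3d/n$. For $j=0,\dots,J-1$, put $U=\langle f_j,x\rangle$ and average
$$V=\frac{\bar y^2\operatorname{sign}(U)\,\mathbf 1\{|U|\le r_j\}}{2\,\mathbb E[|U|\mathbf 1\{|U|\le r_j\}]}\,(x-Uf_j)$$
over $m_j=\lfloor n2^{-(J-j)/2}/15\rfloor$ samples. Add the average to $f_j$ and normalize to obtain $f_{j+1}$.
4. Output $\hat\sigma$ and $\hat f=f_J$.

**Theorem 4 (Noise direction).** *If $w=0$, then $\operatorname{dist}(\hat f,\mathbb Rf)\le C_3d/n$ with probability at least $1-\gamma/20$.*

The **spike test** runs Algorithm 1 and computes $S$ on the remaining samples, with
$$h=C_4\frac{\log\min(n,d)}n,\qquad\eta=\max\{h,\min(1,C_3d/n)\}.$$
It rejects if $S<c_0h/2$.

### 3.2 Detect a parallel signal when $f$ is weakly known

Suppose $n\ge(1+\tau)\alpha_*d$. Appendix B constructs a spectral estimate $\hat f$ that has constant correlation with $f$ whenever $w$ is small, and leaves at least $cn$ samples unused. The **projection test** averages $y\langle\hat f,x\rangle$ over these samples and rejects if the result exceeds $C_5\hat\sigma/\sqrt n$ in absolute value.

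**Theorem 5 (Projection test).** *The projection test is valid. For every constant $B$, it detects every pair with*
$$|a|\ge Cn^{-1/2},\qquad\|w\|/\|f\|\le Bn^{-1/8},\qquad\delta\le Bn^{-1/2}.$$
*Here $C$ and $n_0$ may also depend on $B$.*

## 4 Algorithm

**Algorithm 2 (Combined test).** Run the correlation, kurtosis and spike tests. If $n\ge(1+\tau)\alpha_*d$, also run the projection test. Reject if any of them rejects.

The four tests may share the data. They require only sample averages, evaluations of scalar functions and two eigenvector computations.

## 5 Main Results

Define
$$\rho_\perp=\frac{\log\min(n,d)}n,\qquad
\rho_\parallel=\begin{cases}n^{-1/2},&n\ge(1+\tau)\alpha_*d,\\[2pt]\min\{d^{1/4}n^{-1/2},\,n^{-1/8}\},&n\le(1-\tau)\alpha_*d.\end{cases}$$

**Theorem 6 (Upper bound).** *Algorithm 2 certifies $\mathcal R(\infty,C\rho_\perp)\le\gamma$ for every $d$. It certifies $\mathcal R(C\rho_\parallel,C\rho_\perp)\le\gamma$ whenever $\rho_\parallel$ is defined.*

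**Theorem 7 (Minimax lower bound).**

1. *For every $d$, $\mathcal R(\infty,c\rho_\perp)\ge1-\gamma$.*
2. *Whenever $\rho_\parallel$ is defined, $\mathcal R(c\rho_\parallel,\infty)\ge1-\gamma$.*

Since $\rho_\perp\le\rho_\parallel$, the minimax separation for $\|w\|/\|f\|$ has order $\rho_\parallel$.

**Corollary 8 (Phase retrieval with multiplicative noise).** *Let $w=0$ and let $f$ be uniform on the unit sphere. If $n\le(1-\tau)\alpha_*d$, every unit-vector estimator satisfies $\mathbb E\langle\hat f,f\rangle^2\le C/\sqrt d$. If $n\ge(1+\tau)\alpha_*d$, a spectral estimator satisfies $|\langle\hat f,f\rangle|\ge c$ with probability at least $1-\gamma$.*

**Remark.** If $f$ is known, use $\hat f=f/\|f\|$ in the spike and projection tests, with $\eta=h=C/n$. The same analysis gives the first row of Theorem 1. The two-point bounds in Appendices C and D match it. All dependence on the dimension is therefore due to the unknown noise model.

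## 6 Key Ideas behind Proofs

### 6.1 The logarithm: Theorems 3 and 7(1)

Take $\|f\|=1$ and $T=\langle f,x\rangle$. Only the roughly $n\delta$ samples with $|T|\lesssim\delta$ react strongly to an orthogonal signal of size $\delta$. They have $|y|\lesssim\delta$. However, every larger dyadic range of $|T|$ contributes another $n\delta$ samples with $|y|\lesssim\delta$, because $\epsilon$ can be small.

Knowing $f$ to accuracy $\eta$ removes the ranges above $\eta$ and leaves $\log(\eta/\delta)$ of them. Detection thus requires $n\delta\gtrsim\sqrt{n\delta\log(\eta/\delta)}$. Setting $\eta=\min(1,d/n)$ gives $\rho_\perp$.

### 6.2 The jump: Theorems 5 and 7(2)

Above $\alpha_*$, the magnitudes $|y_i|$ reveal a direction correlated with $f$, and only that direction has to be tested. Below $\alpha_*$ they do not, and a test based on the covariates pays for all $d$ directions.

The lower bound needs control of an overlap kernel on the whole interval $(-1,1)$. We obtain it from a symmetry: rescaling $T$ by $s$ has the same effect on $\epsilon T$ as rescaling both factors by $\sqrt s$. Expanding the two descriptions in Hermite polynomials bounds all coefficients of the kernel at once.

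## 7 Conclusion and Discussion

We determined the detection boundary of model (1) up to constants, separately along and orthogonally to the noise direction. The parallel radius remains open in the critical window $n/d\to\alpha_*$, where our arguments place it between orders $n^{-1/2}$ and $n^{-1/4}$. The kurtosis test relies on the Gaussian laws of $x$ and $\epsilon$, and it would be interesting to know which rates survive when these laws are unknown.

## References

1. D. Baby, A. Das, D. Nagaraj, P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. COLT 2023. arXiv:2306.14288.
2. K. Chaudhuri, P. Jain, N. Natarajan. Active heteroscedastic regression. ICML 2017.
3. S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
4. Yu. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
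5. R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan, B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. AISTATS 2020.
6. I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
7. Y. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference*, 2020.
8. M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.

## Appendix A. Analysis of the Moment and Spike Tests

All our tests are invariant under rescaling of the responses, so in Appendices A and B we take $\|f\|=1$. Then
$$y=(a+\epsilon)T+\delta G,$$
where $T=\langle f,x\rangle$, $G$ and $\epsilon$ are independent standard Gaussians. Put $s=\|w\|^2=a^2+\delta^2$ and $\sigma^2=\mathbb Ey^2=1+s$. Each moment of $y/\sigma$ is bounded uniformly in $w$.

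An event is *likely* if it fails with probability at most $\gamma/100$. By Chebyshev's inequality, the following event is likely:
$$|\hat\sigma/\sigma-1|\le Cn^{-1/2}.\tag{2}$$

### A.1 Proof of Theorem 2

The covariance $\Sigma$ of $yx$ satisfies $\Sigma\preceq C\sigma^2I$. Hence $\mathbb E\,\mathcal U=s$ and
$$\operatorname{Var}\mathcal U=\frac{4w^\top\Sigma w}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le C\Big(\frac{\sigma^2s}n+\frac{\sigma^4d}{n^2}\Big).$$
Chebyshev's inequality and (2) give validity for large $C_1$, and detection when $C\sqrt d/n\le s\le1$.

Given $\epsilon$, the response is a centered Gaussian with variance $(a+\epsilon)^2+\delta^2$. This quantity has mean $1+s$ and variance $2+4a^2$, so
$$\frac{\mathbb Ey^4}{\sigma^4}=3+\frac{6(1+2a^2)}{(1+s)^2}\le9-\frac{6s^2}{(1+s)^2},$$
with value $9$ at $w=0$. For large $C_2$, it is likely that the sample kurtosis is within $C_2/\sqrt n$ of the true one, uniformly in $w$. This gives validity, and detection when $s\ge Cn^{-1/4}$. ∎

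### A.2 Proof of Theorem 3

Put $\bar h=h\hat\sigma$, and let $\xi,\zeta$ be further independent standard Gaussians. We have $\psi(u)=\mathbb E[\xi^2e^{i\xi u}]$ and $e^{-u^2/2}=\mathbb Ee^{i\zeta u}$. Integrating out $x$ gives
$$\mathbb ES=\mathbb E\Big[\xi^2\exp\Big(-\frac12\Big\|\frac{\xi(w+\epsilon f)}{\bar h}+\frac{\zeta\hat f}\eta\Big\|^2\Big)\Big].\tag{3}$$

*Part 1.* Restrict (3) to the event
$$1\le\xi\le2,\qquad|\zeta|\le1,\qquad\Big|\epsilon+\frac{\bar h\zeta\langle\hat f,f\rangle}{\xi\eta}\Big|\le\bar h.$$
On this event, the vector in (3) has a component of size at most $2$ along $f$ and at most $1$ orthogonal to $f$. The interval for $\epsilon$ has length at least $h$ and lies in $[-4,4]$. So the event has probability at least an absolute constant times $h$.

*Part 2.* Keep only the components of the vector along $f$ and $v$. Integrating the first over $\epsilon$ gives a factor of at most $\bar h/|\xi|$. Therefore
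$$\mathbb ES\le\bar h\,\sup_{z\in\mathbb R}\mathbb E\big[|\xi|e^{-(\xi\delta/\bar h+z)^2/2}\big]\le\bar h^2/\delta,$$
where the last step uses $|\xi|e^{-\xi^2/2}\le1$.

*Part 3.* We have $\psi(u)^2\le Ce^{-u^2/2}$ and $\mathbb E[e^{-y^2/2\bar h^2}\mid x]\le\bar h/\sqrt{\bar h^2+T^2}$. So one summand of $S$ has second moment at most
$$C\,\mathbb E\Big[\frac{\bar h\,\mathbf 1\{|T|\le\eta\}}{\sqrt{\bar h^2+T^2}}\Big]+C\,\frac{\bar h}\eta\,\mathbb Ee^{-\langle\hat f,x\rangle^2/2\eta^2}\le C_0h\log\frac{e\eta}h.\qquad∎$$

### A.3 Proof of Theorem 4

The claim is trivial if $n\le C_3d$, so assume otherwise. By (2), we may condition on $|\hat\sigma^{-2}-1|\le1/100$.

*Initialization.* We have
$$\mathbb E[\cos(\bar y)(I-xx^\top)]=\mathbb E\big[(\epsilon/\hat\sigma)^2e^{-\epsilon^2/2\hat\sigma^2}\big]\,ff^\top,$$
and the scalar factor is bounded below. For each unit $u$, the variable $\cos(\bar y)(1-\langle u,x\rangle^2)$ has bounded subexponential norm. By Bernstein's inequality on a $1/4$-net of the sphere, an operator norm error of at most $C\sqrt{d/n}$ is likely. For large $C_3$, the Davis–Kahan theorem then gives $\|f_0-f\|\le1/10$, after a choice of the sign of $f$.

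*Refinement.* Suppose $\|f_j-f\|\le r=r_j$, and let $Q=I-f_jf_j^\top$. Then $T=\langle f,f_j\rangle U+\langle Qf,x\rangle$, where $Qx$ is independent of $U$ and $\|Qf\|\le r$. The denominator of $V$ has order $r^2$. Consequently
$$\mathbb EV=\hat\sigma^{-2}\langle f,f_j\rangle Qf,\qquad\mathbb E\|V\|^2\le Cr^{-4}\cdot r^4\cdot r\cdot d=Cdr.$$
Since $0\le1-\langle f,f_j\rangle\le r^2/2$, the vector
$$f_j+\mathbb EV-f=(1-\langle f,f_j\rangle)f_j+(\hat\sigma^{-2}\langle f,f_j\rangle-1)Qf$$
has norm at most $r/8$. The batch average is within $r/8$ of $\mathbb EV$, except with probability $Cd/(m_jr)$. Normalization at most doubles the distance to $f$, so $\|f_{j+1}-f\|\le r/2$.

For $j<J$ we have $r_j\ge2^{J-j-1}C_3d/n$ and $m_j\ge n2^{-(J-j)/2}/30$. The failure probabilities therefore sum to at most $C/C_3$, which is below $\gamma/100$ for large $C_3$. ∎

## Appendix B. Analysis of the Projection Test and Proof of Theorem 6

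### B.1 Technical lemmas

**Lemma 9.** *For $|\mu|\le\frac12$, let $\ell_\mu$ be the density of $\mathcal N(\mu,1-\mu^2)$ with respect to $\mathcal N(0,1)$, and let $\ell_\mu^{\rm ev}$ be its even part. Then $0\le\ell_\mu\le2$. In the Gaussian $L^2$ norm, $\|\ell_\mu-1\|\le C|\mu|$ and $\|\ell_\mu^{\rm ev}-1\|\le C\mu^4$.*

*Proof.* Maximizing the exponent gives $\sup\ell_\mu=e^{1/2}/\sqrt{1-\mu^2}\le2$. Mehler's formula gives $\ell_\mu=\sum_k\mu^kH_k(1)H_k$. Taking $\mu=\frac12$ shows that $\sum_k4^{-k}H_k(1)^2\le4$. Both norm bounds follow, the second because $H_2(1)=0$. ∎

We quote the real-valued case of the spectral upper bound of [8]. By rotational invariance, it does not matter whether $f$ is fixed or uniformly random.

**Theorem 10 (Mondelli and Montanari).** *Let $\|f\|=1$ and $x\sim\mathcal N(0,I_d)$. Let $Y$ have a fixed conditional density given $T=\langle f,x\rangle$ that is even in $T$. Observe $m$ independent copies, with $d\to\infty$ and $m/d\to\alpha$. Suppose $\alpha\operatorname{Var}(\mathbb E[T^2\mid Y])>1$. Then there are a function $\mathcal T$ and a constant $c>0$, depending only on $\alpha$ and the conditional density, such that the top unit eigenvector $\hat f$ of $\sum_i\mathcal T(Y_i)x_ix_i^\top$ satisfies $|\langle\hat f,f\rangle|\ge c$ with probability tending to one.*

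### B.2 Proof of Theorem 5

*Construction.* Append independent Gaussian coordinates to the covariates until $d=\lfloor n/((1+\tau)\alpha_*)\rfloor$. This preserves the model and makes $d$ grow with $n$. Put $\alpha=(1+\tau/2)\alpha_*$.

Consider the reference response $Y=\epsilon T+\varsigma N$, where $N$ is an independent standard Gaussian. We have
$$\operatorname{Var}(\mathbb E[T^2\mid Y])=\sup_g\big\{2\,\mathbb E[(T^2-1)g(Y)]-\mathbb Eg(Y)^2\big\},$$
with the supremum over bounded continuous $g$. This is lower semicontinuous in $\varsigma$ and equals $1/\alpha_*$ at $\varsigma=0$. Fix $\varsigma>0$ for which it exceeds $1/\alpha$.

Set aside $\lceil\alpha d\rceil$ samples. At least $cn$ samples remain, and we split them equally between $\hat\sigma$ and the final average. On the samples set aside, form
$$\tilde y=\omega y/\hat\sigma+\varsigma N,$$
where $\omega$ is an independent uniform sign. Let $\hat f$ be the estimator of Theorem 10 for the reference response, applied to the pairs $(x,\tilde y)$.

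*Accuracy.* Assume $\|w\|\le Bn^{-1/8}$ and $\delta\le Bn^{-1/2}$, and condition on a value of $\hat\sigma$ satisfying (2). Write
$$\tilde y=\lambda\xi T+\Big(\frac{\omega\delta G}{\hat\sigma}+\varsigma N\Big),\qquad\xi=\frac{\omega(a+\epsilon)}{\sqrt{1+a^2}},\qquad\lambda=\frac{\sqrt{1+a^2}}{\hat\sigma}=1+O(n^{-1/2}).$$
The variable $\xi$ has variance one and density $\ell_\mu^{\rm ev}\phi_1$, where $\mu=a/\sqrt{1+a^2}$. By Lemma 9 and $\mathsf{KL}\le\chi^2$,
$$\mathsf{KL}(\lambda\xi\,\|\,\mathcal N(0,1))=\mathsf{KL}(\xi\,\|\,\mathcal N(0,1))+\frac{\lambda^2-1}2-\log\lambda\le\frac Cn.$$
By the chain rule and convexity, the term in parentheses adds at most $\delta^2/(2\varsigma^2\hat\sigma^2)\le C/n$ per sample. So the transformed batch has KL divergence at most $C$ from the reference batch.

An event of reference probability $p$ therefore has actual probability at most $(C+\log2)/\log(1/p)$. By Theorem 10, $|\langle\hat f,f\rangle|\ge c$ is likely once $n\ge n_0$.

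*The test.* Given $\hat f$, the final average has mean $\langle w,\hat f\rangle$ and variance at most $C\sigma^2/n$. The mean is zero under the null, which gives validity for large $C_5$. Under the stated alternatives, its absolute value is at least $c|a|-\delta$ on the event above. This gives detection when $|a|\ge Cn^{-1/2}$. ∎

### B.3 Proof of Theorem 6

We first analyze the spike test when $\|w\|\le1$. By (2), $\hat\sigma\in[\frac12,2]$ is likely. For $C_4\ge1$ we have $\log(e\eta/h)\le C\log\min(n,d)$, with $C$ independent of $C_4$. By Theorem 3(3), $S$ deviates from its conditional mean by $c_0h/4$ or more with probability at most $C/C_4$.

Fix $C_4$ large. Theorems 3(1) and 4 show that the spike test is valid. Theorem 3(2) shows that it detects $\delta\ge16h/c_0$.

All the tests are valid, so Algorithm 2 has type I error at most $4\gamma/5$. The kurtosis test detects every alternative with $\|w\|\ge Cn^{-1/8}$. The other alternatives have $\|w\|\le1$, and among them:

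- The spike test detects those with $\delta\ge C\rho_\perp$.
- The correlation test detects those with $|a|\ge Cd^{1/4}n^{-1/2}$.
- If $n\ge(1+\tau)\alpha_*d$, the projection test detects those with $\delta<C\rho_\perp$ and $|a|\ge C'n^{-1/2}$.

These cases cover all the alternatives in the theorem, so the type II error is at most $\gamma/5$. ∎

## Appendix C. Proof of the Lower Bound for Orthogonal Signals

We use the standard bound for two priors. The risk is at least one, minus the total variation distance between the two mixtures, minus the prior mass falling outside the respective hypotheses.

### C.1 Technical lemmas

In this subsection assume $d\ge4$. Put $M=\min(n,d)^{1/8}$ and $\eta=M/n$. Write $x_i=(t_i,u_i,z_i)$, with $z_i\in\mathbb R^{d-2}$. Let $\mathbb M_\theta$ be the law of the data when
$$w=(0,\theta,0),\qquad f=(1,0,\eta g),\qquad g\sim\mathcal N(0,I_{d-2}/(d-2)).$$
Thus $y_i=\theta u_i+\epsilon_i(t_i+\eta Z_i)$ with $Z_i=\langle g,z_i\rangle$. Let $\mathbb Q_\theta$ be the product law obtained when the $Z_i$ are instead unobserved standard Gaussians, independent of each other and of everything else.

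**Lemma 11 (Hiding the noise model).** *For every $\theta$, $\mathsf{TV}(\mathbb M_\theta,\mathbb Q_\theta)\le CM^{-1/2}$.*

*Proof.* Let $\mathcal I=\{i:|t_i|\le M^2\eta\}$, so that $\mathbb E|\mathcal I|\le M^3$. In both models, replace $Z_i$ by zero for $i\notin\mathcal I$. Condition on the covariates and the $Z_i$, and use $\mathsf H^2(\phi_{|t|},\phi_{|t+r|})\le Cr^2/t^2$. In either model, the replacement costs at most
$$Cn\eta^2\,\mathbb E\big[t_1^{-2}\mathbf 1\{|t_1|>M^2\eta\}\big]\le Cn\eta/M^2=C/M$$
in squared Hellinger distance.

Given the covariates, the modified models differ only in the law of $(Z_i)_{i\in\mathcal I}$. It is $\mathcal N(0,I)$ in one and $\mathcal N(0,\Gamma)$ in the other, where $\Gamma_{ij}=\langle z_i,z_j\rangle/(d-2)$. Their total variation distance is at most $C\|\Gamma-I\|_F$. This follows from Pinsker's inequality if the norm is below $\frac12$, and is trivial otherwise. Finally,
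$$\mathbb E\big[\|\Gamma-I\|_F^2\mid\mathcal I\big]=\frac{|\mathcal I|^2+|\mathcal I|}{d-2},$$
so the expected distance is at most $CM^3/\sqrt d\le C/M$. ∎

Let $\Lambda(r)=\max\{1,\log(\eta/r)\}$. This function is nonincreasing, and for all $r,k>0$,
$$\Lambda(r)\le(1+\log_+k)\,\Lambda(kr).\tag{4}$$

**Lemma 12 (Shifting a logarithmic spike).** *For $\theta>0$, $\mathsf H^2(\mathbb Q_0,\mathbb Q_\theta)\le Cn\theta/\Lambda(\theta)$.*

*Proof.* Let $p_t$ be the density of $\epsilon(t+\eta Z)$. We show that for $u\ne0$,
$$\mathbb E_{t\sim\mathcal N(0,1)}\,\mathsf H^2\big(p_t,\,p_t(\cdot-u)\big)\le C|u|/\Lambda(|u|).\tag{5}$$
The lemma follows by setting $u=\theta u_i$, averaging over $u_i$ with the help of (4), and summing over $i$.

Split $p_t$ according to whether $|t+\eta Z|>\eta$. The variable $t+\eta Z$ has bounded density, so the part where this holds contributes at most
$$C\int_\eta^\infty\min(1,u^2/s^2)\,ds\le C\min(|u|,u^2/\eta)\le C|u|/\Lambda(|u|).$$

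The other part is $p(y)=\int_0^\eta\phi_s(y)\,\omega(s)\,ds$, where $\omega(s)=\phi_\eta(s-t)+\phi_\eta(s+t)$. On $[0,\eta]$,
$$\omega_-:=\phi_\eta(t)\le\omega(s)\le2\phi_\eta(t)e^{|t|/\eta}=:\omega_+.$$
The ratio $\Omega=\omega_+^2/\omega_-$ satisfies $\mathbb E_t\Omega\le C$. Differentiation and the Cauchy–Schwarz inequality give
$$|p'(y)|\le\omega_+\!\int_0^\infty\frac{|y|}{s^2}\phi_s(y)\,ds\le\frac{C\omega_+}{|y|},\qquad\frac{p'(y)^2}{p(y)}\le\omega_+\!\int_0^\infty\frac{y^2}{s^4}\phi_s(y)\,ds\le\frac{C\omega_+}{y^2}.$$
For $|y|<\eta$, restricting the integral to $s\ge|y|$ gives $p(y)\ge c\,\omega_-\log(\eta/|y|)$. Combine this with the first bound when $|y|\le\eta/e$, and use the second bound otherwise. For all $y\neq0$ we obtain
$$\big|(\sqrt p)'(y)\big|^2\le\frac{C\Omega}{y^2\Lambda(|y|)}.$$
Since $p$ is even, integrating between $|y|$ and $|y-u|$ yields
$$\big(\sqrt{p(y)}-\sqrt{p(y-u)}\big)^2\le\frac{C\Omega\log^2|1-u/y|}{\Lambda(|y|+|u|)}.$$
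Substitute $y=ur$ and apply (4). The integral over $y$ is at most
$$\frac{C\Omega|u|}{\Lambda(|u|)}\int_{\mathbb R}\log^2|1-1/r|\,\big(1+\log(1+|r|)\big)\,dr.$$
The last integral is finite, so averaging over $t$ proves (5). ∎

### C.2 Proof of Theorem 7(1)

For the fixed choice $f=e_1$ and $w=\delta e_2$,
$$\mathsf H^2(P_{0,f},P_{w,f})\le n\,\mathbb E\min\{2,\delta^2u_1^2/(4t_1^2)\}\le Cn\delta.$$
So $\delta=c/n$ is undetectable even when $f$ is known. This proves the claim when $\min(n,d)$ is at most any given constant.

Otherwise $M$ is large. Take $\theta=c'(\log M)/n$ with $c'\le1$. Then $\Lambda(\theta)\ge\log(M/\log M)\ge\frac12\log M$, and Lemmas 11 and 12 give
$$\mathsf{TV}(\mathbb M_0,\mathbb M_\theta)\le CM^{-1/2}+C\sqrt{c'}.$$
Under the second prior, $w\perp f$ and $\delta=\theta/\|f\|$. By Markov's inequality, $\delta\ge\theta/2=c'\rho_\perp/16$ except with probability $\eta^2/3$. Taking $M$ large and $c'$ small completes the proof. ∎

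## Appendix D. Proof of the Lower Bound for Parallel Signals

### D.1 The overlap kernel

Let $T,\epsilon$ be independent standard Gaussians and $Y=\epsilon T$. Define
$$\kappa_k=\mathbb E\big(\mathbb E[H_{2k}(T)\mid Y]\big)^2,\qquad F(q)=\sum_{k\ge0}\kappa_kq^{2k}.$$
Thus $\kappa_0=1$ and $\kappa_1=1/(2\alpha_*)$.

**Lemma 13.** *We have $\frac13<\frac2{\pi^2-4}\le\kappa_1\le\frac12$. For $|q|<1$,*
$$F(q)\le1+\tfrac12\log\frac1{1-q^2}\qquad\text{and}\qquad F(q)\le(1-q^2)^{-\kappa_1}.$$

*Proof.* By the Cauchy–Schwarz inequality,
$$2\kappa_1\ge\frac{\operatorname{Cov}(T^2,|Y|)^2}{\operatorname{Var}|Y|}=\frac{(2/\pi)^2}{1-4/\pi^2}=\frac4{\pi^2-4}.$$

Let $b_k=\binom{2k}k4^{-k}=[t^k](1-t)^{-1/2}$. For $|t|<1$, the density of $\mathcal N(0,1-t)$ with respect to $\mathcal N(0,1)$ is
$$R_t=\sum_k(-t)^k\sqrt{b_k}\,H_{2k}.$$
Put $\varphi=\varphi(t)=1-\sqrt{1-t}$. Reweighting by $R_t(T)$ gives $\epsilon T$ the law of $\sqrt{1-t}\,Y$, and so does reweighting by $R_\varphi(T)R_\varphi(\epsilon)$. Hence
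$$\mathbb E[R_t(T)\mid Y]=\mathbb E[R_\varphi(T)R_\varphi(\epsilon)\mid Y]=\sum_{m\ge0}\varphi^m\,\mathbb E[W_m\mid Y],\tag{6}$$
where
$$W_m=(-1)^m\sum_{i+j=m}\sqrt{b_ib_j}\,H_{2i}(T)H_{2j}(\epsilon).$$
The $W_m$ are orthonormal because $\sum_{i+j=m}b_ib_j=1$.

Let $\beta_{km}=[t^k]\varphi^m$. These numbers are nonnegative and vanish for $m>k$. Compare coefficients of $t^k$ in (6), and use that conditional expectation contracts $L^2$. This gives the first of the relations
$$b_k\kappa_k\le\sum_m\beta_{km}^2,\qquad\sum_m\beta_{km}=[t^k]\frac1{1-\varphi}=b_k.\tag{7}$$

Fix $k\ge1$. Since $\varphi'=1/(2(1-\varphi))$, for $m\ge1$ we have
$$k\beta_{km}=\frac m2\lambda_m,\qquad\lambda_m=\sum_{j\ge m-1}\beta_{k-1,j}.$$
The sequence $\lambda_m$ is nonincreasing, and its sum is $[t^{k-1}](1-\varphi)^{-2}=1$. So $m\lambda_m\le1$ and $\beta_{km}\le1/(2k)$. By (7),
$$\kappa_k\le\frac1{2k}.$$
This proves $\kappa_1\le\frac12$ and the logarithmic bound on $F$.

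For the last bound, let $\nu_k=[t^k](1-t)^{-\kappa_1}$. It suffices to show $\kappa_k\le\nu_k$ for every $k$, and equality holds for $k\le1$. For $k=2$, we have $\beta_{21}=\frac18$, $\beta_{22}=\frac14$ and $b_2=\frac38$. So (7) and $\kappa_1>\frac13$ give
$$\kappa_2\le\tfrac5{24}<\tfrac29\le\nu_2.$$
The sequence $k\nu_k$ is increasing, so for $k\ge3$,
$$k\nu_k\ge3\nu_3\ge\tfrac{14}{27}>\tfrac12\ge k\kappa_k.\qquad∎$$

### D.2 Proof of Theorem 7(2)

For any fixed $f$, $\mathsf{KL}(P_{af,f}\|P_{0,f})=na^2/2$. So $a=cn^{-1/2}$ is undetectable even when $f$ is known. It remains to treat $n\le(1-\tau)\alpha_*d$.

*The priors.* Let $g$ be uniform on the unit sphere. For $0\le\mu\le\frac12$, let $\mathbb P_\mu$ be the mixture law of the data under
$$(w,f)=\big(\mu g,\sqrt{1-\mu^2}\,g\big).$$
This is a null for $\mu=0$, and otherwise it has $a\ge\mu$. We take $\mu=c\rho_\parallel$.

*The second moment.* Let $p_0$ be the density of $Y$. As reference law, let $x\sim\mathcal N(0,I)$ and $y\sim p_0$ be independent. Given $g$, one sample has likelihood ratio $L_\mu(\langle g,x\rangle,y)$, where
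$$L_\mu(t,y)=\frac{\phi_{|t|}(y)}{p_0(y)}\,\ell_\mu(y/t).$$
For $y\ne0$ this is a bounded function of $t$, with Hermite coefficients
$$c_k^\mu(y)=\mathbb E[H_k(T)\ell_\mu(\epsilon)\mid Y=y].$$
Let $g'$ be an independent copy of $g$, and put $q=\langle g,g'\rangle$. Define
$$F_{\mu\mu'}(q)=\mathbb E_{\rm ref}\big[L_\mu(\langle g,x\rangle,y)L_{\mu'}(\langle g',x\rangle,y)\big]=\sum_kq^k\,\mathbb E\big[c_k^\mu(Y)c_k^{\mu'}(Y)\big].$$
By the Cauchy–Schwarz inequality,
$$4\,\mathsf{TV}(\mathbb P_\mu,\mathbb P_0)^2\le\mathbb E_q\big[F_{\mu\mu}^n-2F_{\mu0}^n+F_{00}^n\big].\tag{8}$$

*Comparing the kernels.* The map $(T,\epsilon)\mapsto(-T,-\epsilon)$ preserves $Y$. Together with Lemma 9, this gives the following bounds in $L^2(p_0)$:

- For odd $k$, $c_k^0=0$ and $\|c_k^\mu\|\le C\mu$. In particular, $F_{00}=F$.
- For even $k$, only $\ell_\mu^{\rm ev}$ contributes, so $\|c_k^\mu-c_k^0\|\le C\mu^4$. Also $\|c_k^0\|\le1$.
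- For $k=0$, we have in addition $c_0^0=1$ and $\mathbb Ec_0^\mu=1$.

Let $\tilde F$ be either $F_{\mu\mu}$ or $F_{\mu0}$. Since $0\le\ell_\mu\le2$, we have $0\le\tilde F\le4F$. By Lemma 13, there is an absolute constant $q_0<1$ such that $4F(q)\le(1-q^2)^{-\kappa_1}$ for $q_0<|q|<1$. For $|q|\le q_0$, the three bounds above give
$$|\tilde F(q)-F(q)|\le C(\mu^8+\mu^2|q|).$$
Since $1\le F(q)\le(1-q^2)^{-\kappa_1}$, we obtain for all $|q|<1$
$$|\tilde F^n-F^n|\le(1-q^2)^{-\kappa_1n}\Big(e^{Cn(\mu^8+\mu^2|q|)}-1+\mathbf 1\{|q|>q_0\}\Big).$$

*Integration.* The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. We have $\kappa_1n\le(1-\tau)d/2$, and $d\ge n/\alpha_*$ is large. Therefore
$$\sqrt d\,(1-q^2)^{(d-3)/2-\kappa_1n}\le\sqrt d\,e^{-\tau dq^2/4}.\tag{9}$$
In particular, every term in (8) is finite. Our choice of $\mu$ gives $n\mu^8\le c^8$ and $n\mu^2\le c^2\sqrt d$. Substituting $r=q\sqrt d$, the right side of (8) is at most
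$$3\int_{\mathbb R}e^{-\tau r^2/4}\Big(e^{C(c^8+c^2|r|)}-1+\mathbf 1\{|r|>q_0\sqrt d\}\Big)dr.$$
This is below $4\gamma^2$ when $c$ is small and $n_0$ is large. ∎

### D.3 Proof of Corollary 8

Suppose $n\le(1-\tau)\alpha_*d$. Let $\mathcal L_g=\prod_iL_0(\langle g,x_i\rangle,y_i)$. For any unit-vector estimator, the Cauchy–Schwarz inequality, Lemma 13 and (9) give
$$\mathbb E\langle\hat f,g\rangle^2=\mathbb E_{\rm ref}\big\langle\hat f\hat f^\top,\ \mathbb E_g[\mathcal L_g\,gg^\top]\big\rangle\le\big(\mathbb E_q[q^2F(q)^n]\big)^{1/2}\le C/\sqrt d.$$

If $n\ge(1+\tau)\alpha_*d$, use the estimator of Appendix B.2 with $w=0$. Deleting the appended coordinates and renormalizing does not decrease its absolute correlation with $f$. ∎
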